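\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Aalen--Johansen estimation in open cohorts:\\ a square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
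A finite-sample bound is established for the conditional Aalen--Johansen estimator of state occupation probabilities under left-truncation and right-censoring. The entry and exit times are conditionally independent of the jump process given the covariates, the kernel is bounded and non-negative, and the expected weight under observation is bounded away from zero. No Markov property, moment condition or positivity of the occupation probabilities is required. Without covariates, if $n$ individuals pass through a study whose expected size is $m$ at all times, the expected error on $K$ states is at most a universal constant times $\sqrt{Kn}/m$. If moreover no observation window is longer than twice the average, two converses hold. First, this order is attained when $K$ and then $n$ are large, so errors do accumulate over successive generations of individuals. Second, for fixed $K\geq3$ the estimator is consistent uniformly over all processes if and only if $m/\sqrt n\to\infty$. The upper bound is proved by comparing the estimator with its time reversal.
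\end{abstract}

\section{Introduction}

Finite-state jump processes describe life histories in insurance, demography and epidemiology. The data usually come from an open cohort, which individuals join late (left-truncation) and leave early (right-censoring). Each individual may be seen for a few years only, while the probabilities of interest span decades. The estimator of \citet{AJ} bridges the gap by multiplying empirical transition matrices from successive generations of individuals. For Markov processes this is justified by martingale theory, and the pattern of entries and exits affects the asymptotic variance only through the expected numbers at risk \citep{ABGK}.

The estimator of the occupation probabilities remains consistent without the Markov property, provided right-censoring is entirely random and some regularity conditions hold \citep{DS,Glidden,Overgaard}. This fact underlies landmark estimation of transition probabilities \citep{PS}, and \citet{Mao} has recently explained it through an exact augmented weighting representation. \citet{Niessl} admit left-truncation and obtain weak consistency, assuming dominated intensities and conditions on the risk sets. \citet{BC} treat payment processes under both sampling effects.

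\citet{BF} introduced the conditional Aalen--Johansen estimator, which uses kernel weights to condition on external or internal covariates. Their theory concerns right-censoring. It requires moments of the number of transitions, and it perturbs both the estimator and its target to avoid division by zero. They expect that left-truncation can be included under conditional independence. A version with forests in place of kernels is analyzed by \citet{BL}, for discrete covariates and non-vanishing occupation probabilities.

The guarantees in these works are asymptotic, with the law of the process and the observation scheme held fixed. They do not say how errors build up when many generations are chained together, nor how many generations a sample can support. Finite-sample bounds are available for the Kaplan--Meier estimator \citep{BLM99}, but we know of none in the literature for general jump processes with delayed entry.

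This paper gives such a bound for the unperturbed conditional estimator. We assume that entry and exit are conditionally independent of the process, that the weights are bounded and non-negative, and that the expected weight under observation stays away from zero. The process only needs to be non-explosive. In particular, the expectation of Bladt and Furrer is confirmed as regards rates of convergence: under standard conditions on the covariates, the estimator attains the optimal rate for H\"older exponents up to one.

The bound is easiest to describe without covariates and absorption, when $n$ individuals pass through a study of constant expected size $m$. On $K$ states, the expected $\ell_1$-error is then at most $C\sqrt{Kn}/m$. This is the error $\sqrt{K/m}$ of a single cross-section, multiplied by the square root of the number $n/m$ of generations. If no window is longer than twice the average, we show that the extra factor is necessary when $K$ and then $n$ are large. For such designs and fixed $K\geq3$, we also show that consistency holds uniformly over all processes exactly when $m/\sqrt n\to\infty$. Below this threshold it fails already for three-state Markov processes. More generally, when the size of the cohort is unimodal in time, the bound is sharp for large $K$ and $n$, up to a logarithmic factor.

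The difficulty is that the state of an entrant is unpredictable only in forward time, while the state of a leaver is unpredictable only in backward time. No single filtration handles both. We attach to the data two auxiliary chains, driven by the estimated transition matrices in the two directions of time, and we show that both are close to one intermediate measure. The construction borrows from size-biasing along a spine \citep{LPP}, from forward--backward martingale decompositions \citep{LZ}, and from the comparison of a path measure with its reversal in \citet{Crooks}. Closeness is measured by Hellinger processes \citep[Chapters IV and V]{JS}.

Section~\ref{sec:est} fixes the setting and the estimator. Section~\ref{sec:bound} contains the finite-sample bound and the inequality behind it, and Section~\ref{sec:sharp} contains the lower bounds and the square-root law. The proofs are collected in Appendices~\ref{app:A} to~\ref{app:C}.

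\section{Estimation with delayed entry}\label{sec:est}

This section describes the sampling scheme and extends the estimator of \citet{BF} to it. Vectors are row vectors, $\|\cdot\|$ is the $\ell_1$-norm, $e_j$ is the $j$th unit vector, and $0/0=0$. The letter $C$ denotes universal constants.

\subsection{Setting}

Let $Z=(Z_t)_{t\geq0}$ be a c\`adl\`ag process on a set $\cZ$ of $K$ states, and let $N_{jk}(t)$ count its jumps from $j$ to $k\neq j$ during $(0,t]$. A possibly empty set of states is designated as absorbing. Once $Z$ hits this set, at a time $\tau\in(0,\infty]$, it stays constant. Let $X$ be a covariate in $\mathbb R^d$, and let $p(t|x)$ be the vector with entries
\[
p_j(t|x)=\PP(Z_t=j\mid X=x).
\]
The covariate may be internal. For instance, time zero may be a landmark time, and $X$ may contain the state and duration at that time.

Observation starts at time $L$ and ends at time $R$, where $0\leq L<R\leq\infty$.

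\begin{assumption}\label{ass:ind}
Given $X$, the pair $(L,R)$ is independent of $Z$.
\end{assumption}

The dependence between $L$ and $R$ is unrestricted, so follow-up of fixed length is included. Individuals absorbed before entry are never seen. The sample $(X^\ell,L^\ell,R^\ell,Z^\ell)_{\ell=1}^n$ therefore consists of i.i.d.\ draws from the law of $(X,L,R,Z)$ given $\tau>L$. The covariate $X^\ell$ is recorded, and $Z^\ell$ is observed from $L^\ell$ until $R^\ell$ or absorption. Variables without superscript always follow the untruncated law. We write $\bar n=n/\PP(\tau>L)$ for the size of the population that the sample represents.

Fix $x\in\mathbb R^d$, a horizon $\theta\in(0,\infty)$ and a measurable function $w:\mathbb R^d\to[0,1]$. Typically $w$ is a kernel centered at $x$, the indicator of a landmark, or identically one. Set $W=w(X)$, $W^\ell=w(X^\ell)$ and
\[
m(t)=\bar n\,\E\big[W\ind{L\leq t<R}\big].
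\]

\begin{assumption}\label{ass:pos}
The number $m_*=\inf_{0\leq t\leq\theta}m(t)$ is positive.
\end{assumption}

This assumption concerns the total weight and not the individual states. It does require that some individuals enter at time zero.

\subsection{Estimators}

The weighted counts and numbers at risk are
\[
\mathbb N_{jk}(t)=\sum_{\ell=1}^nW^\ell\big(N^\ell_{jk}(t\wedge R^\ell)-N^\ell_{jk}(t\wedge L^\ell)\big),\qquad
\mathbb I_j(t)=\sum_{\ell=1}^nW^\ell\ind{L^\ell\leq t<R^\ell,\ Z^\ell_t=j}.
\]

\begin{definition}
Let $\hat\Lambda(\cdot|x)$ be the matrix function with zero row sums and off-diagonal entries $\hat\Lambda_{jk}(t|x)=\int_{(0,t]}\mathbb N_{jk}(\mathrm ds)/\mathbb I_j(s-)$. The \emph{conditional Aalen--Johansen estimator} is
\[
\hat p(t|x)=\hat p(0|x)\prod_{0<s\leq t}\big(\mathrm{Id}+\Delta\hat\Lambda(s|x)\big).
\]
Here $\hat p(0|x)=\mathbb I(0)/\|\mathbb I(0)\|$, or a fixed unit vector if $\mathbb I(0)=0$.
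\end{definition}

The factors are stochastic matrices, and no perturbation is applied. The rows of absorbing states are unit vectors, so $R^\ell$ need not be known after absorption.

We compare the estimator with the cross-section
\[
\hat q(t)=\frac{\mathbb I(t)+g(t)}{m(t)},\qquad g_j(t)=\bar n\,\E\big[W\ind{L\leq t<R,\ \tau\leq L,\ Z_t=j}\big].
\]
The deterministic vector $g$ is supported on the absorbing states, and it restores the truncated individuals. Let
\[
\eta=\sup\big\{\|p(t|u)-p(t|x)\|:\ t\leq\theta,\ w(u)>0\big\}.
\]
By Assumption~\ref{ass:ind}, $\E\hat q(t)$ is an average of vectors $p(t|u)$ with $w(u)>0$. Since also $\operatorname{Var}\mathbb I_j(t)\leq\E\mathbb I_j(t)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cross}
\E\|\hat q(t)-p(t|x)\|\leq\sqrt{K/m(t)}+\eta .
\end{equation}

The link between $\hat p$ and $\hat q$ is the balance of inflow and outflow, which is also central in \citet{BF}. For a group that nobody enters or leaves, it reads
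\begin{equation}\label{eq:balance}
\mathbb I(s)=\mathbb I(s-)\big(\mathrm{Id}+\Delta\hat\Lambda(s|x)\big).
\end{equation}
The two quantities therefore drift apart because of entries and exits, and not because of jumps.

\section{Finite-sample bound}\label{sec:bound}

Without moment and positivity conditions, the averaged transition rates may be infinite. We therefore do not pass through convergence of $\hat\Lambda$, but estimate the effect of entries and exits directly.

\subsection{Results}

The turnover of the cohort enters through
\[
\nu(y)=\bar n\,\PP\big(W>0,\text{ and }L\leq t<R\text{ for some }t\leq\theta\text{ with }m(t)\leq y\big).
\]
This is the expected number of individuals who are present at some time when the cohort has size at most $y$. Define
\[
\Phi=\int_{m_*}^\infty\frac{\sqrt{\nu(y)}}{y^2}\,\mathrm dy\leq\frac{\sqrt{\nu(\infty)}}{m_*},\qquad
\Psi=\int_{m_*}^\infty\frac{\nu(y)}{y^2}\,\mathrm dy\leq\frac{\nu(\infty)}{m_*}.
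\]
Since $\nu(y)\geq m(t)$ for $y\geq m(t)$, we have $\Phi\geq m_*^{-1/2}$ and $\Psi\geq1$. We write $\|\cdot\|_v$ for the total variation on $[0,\theta]$.

\begin{theorem}[Finite-sample bound]\label{thm:main}
Suppose Assumptions~\ref{ass:ind} and~\ref{ass:pos} hold. Then, for every $n$,
\[
\E\sup_{t\leq\theta}\|\hat p(t|x)-\hat q(t)\|+\sup_{t\leq\theta}\E\|\hat p(t|x)-p(t|x)\|
\leq C\Big(\sqrt K\,\Phi+\sqrt K\,\big\|m^{-1/2}\big\|_v+\eta\Psi\Big).
\]
\end{theorem}

The constant is universal, so the process, the state space, the design and the horizon may all depend on $n$. If $m$ is unimodal, that is, first non-decreasing and then non-increasing, the variation is at most $2m_*^{-1/2}\leq2\Phi$ and may be omitted.

\begin{remark}
In the first term, $\hat q$ cannot be replaced by $p$. Even with complete observation, a process that tosses a fair coin at sufficiently many fixed times makes the uniform error of the empirical proportions large.
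\end{remark}

\begin{example}
Take no covariates, $w\equiv1$ and $L=0$. Then $\nu(y)\leq y$, and the bound is $C\sqrt{K/(n\PP(R>\theta))}$. In a closed cohort, the estimator thus obeys the same bound as the cross-section at time $\theta$, up to a constant.
\end{example}

For kernel weights we obtain the following, with $|\cdot|$ the Euclidean norm.

\begin{corollary}[Kernel weights]\label{cor:kernel}
Let $c,\beta\in(0,1]$ and $0<a_n\leq c$. Let $w(u)=\kappa((x-u)/a_n)$, where $c\ind{|z|\leq c}\leq\kappa(z)\leq\ind{|z|\leq1}$. Suppose Assumption~\ref{ass:ind} holds, and that $X$ has a density with values in $[c,1/c]$ on the ball $|u-x|\leq c$. Suppose also that, on this ball and for $t\leq\theta$,
\[
\PP(L\leq t<R\mid X=u)\geq c,\qquad\|p(t|u)-p(t|x)\|\leq|u-x|^\beta/c .
\]
Then, with $C'$ depending only on $c$ and $d$,
\[
\sup_{t\leq\theta}\E\|\hat p(t|x)-p(t|x)\|\leq C'\Big(\sqrt{K/(na_n^d)}+a_n^\beta\Big).
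\]
\end{corollary}

For fixed $K$, a bandwidth of order $n^{-1/(2\beta+d)}$ yields the rate $n^{-\beta/(2\beta+d)}$, which is optimal already for binary regression \citep{Stone}. No smoothness is required of the transition rates or of the conditional law of $(L,R)$.

\subsection{Time reversal}

Theorem~\ref{thm:main} rests on an inequality for products of random stochastic matrices. Let $(\cF_k)_{k=0}^{M+1}$ be increasing $\sigma$-algebras and $(\cG_k)_{k=0}^{M+1}$ decreasing ones. For $1\leq k\leq M$, suppose that $\cF_k$ and $\cG_k$ are conditionally independent given some $\cH_k\subset\cF_k\cap\cG_k$.

For $0\leq k\leq M$, let $u_k$ be a random non-negative vector with $\E\|u_k\|=1$, and let $A_k$ be a random stochastic matrix. Suppose that both are measurable with respect to $\cF_{k+1}\cap\cG_k$. Set
\[
v_{k+1}=u_kA_k,\qquad\bar u_k=\E[u_k\mid\cH_k],\qquad\bar v_k=\E[v_k\mid\cH_k].
\]
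In the application, $v_k$ and $u_k$ are the cross-sections before and after the $k$th renewal of the cohort, and $\cH_k$ describes the individuals who stay.

\begin{proposition}\label{prop:rev}
Let $\Gamma$ and $\Gamma'$ be deterministic subsets of $\{1,\dots,M\}\times\cZ$, and put
\begin{align*}
V&=\sum_{(k,j)\in\Gamma}\E\Big(\sqrt{u_k(j)}-\sqrt{\bar u_k(j)}\Big)^2+\sum_{(k,j)\in\Gamma'}\E\Big(\sqrt{v_k(j)}-\sqrt{\bar v_k(j)}\Big)^2,\\
D&=\sum_{k=1}^M\E\|\bar u_k-\bar v_k\|+\sum_{(k,j)\notin\Gamma}\E|u_k(j)-\bar u_k(j)|+\sum_{(k,j)\notin\Gamma'}\E|v_k(j)-\bar v_k(j)|.
\end{align*}
Then
\[
\E\max_{0\leq k\leq M}\big\|(u_0A_0\cdots A_{k-1}-u_k)_+\big\|\leq200\big(\sqrt V+D\big).
\]
\end{proposition}

The fluctuations thus add in squares, although each of them is multiplied by matrices that depend on it in an arbitrary way.

\section{Sharpness}\label{sec:sharp}

We now show that the turnover in Theorem~\ref{thm:main} reflects the actual behavior of the estimator. Throughout this section there are no covariates, $w\equiv1$, and no state is designated as absorbing. A \emph{design} is a law of $(L,R)$ for which $G(t)=\PP(L\leq t<R)$ is bounded away from zero on $[0,\theta]$. Then $m=nG$ and $\eta=0$. The worst-case risk of a design is
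\[
\cR_{n,K}=\sup_Z\ \sup_{t\leq\theta}\E\|\hat p(t)-p(t)\|,
\]
where $Z$ ranges over the c\`adl\`ag processes on $K$ states that are independent of $(L,R)$.

\subsection{Accumulation of errors}

Let $Y_t=\ind{L\leq t<R}/G(t)$, and define $\Sigma\geq0$ by
\[
\Sigma^2=\sup\ \E\Big(Y_{t_0}+2\sum_{k=1}^T(-1)^kY_{t_k}\Big)^2,
\]
the supremum being over $T\geq0$ and $0=t_0<\dots<t_T<\theta$.

\begin{theorem}[Lower bound]\label{thm:lower}
For every design,
\[
\liminf_{K\to\infty}\ \liminf_{n\to\infty}\ \sqrt{n/K}\;\cR_{n,K}\geq\Sigma/\sqrt{2\pi}.
\]
\end{theorem}

The process in the proof imitates a countercurrent heat exchanger. The occupants of two states pass each other in small groups and then return to where they started. The estimator forgets identities whenever two groups meet, and it concludes that the two states have nearly swapped occupants. Each such swap adds the sampling error of the current generation, while preserving almost all of the earlier error.

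\begin{corollary}[Unimodal designs]\label{cor:uni}
Suppose that $G$ is unimodal on $[0,\theta]$ and that neither $L$ nor $R$ has an atom at $\theta$. Then $\cR_{n,K}\leq C\sqrt K\,\Phi$ for all $n$ and $K$, and
\[
\liminf_{K\to\infty}\ \liminf_{n\to\infty}\ \frac{\cR_{n,K}}{\sqrt K\,\Phi}\geq\Big\{2\pi\Big(2+\log\frac{\sup G}{\inf G}\Big)\Big\}^{-1/2}.
\]
\end{corollary}

\begin{example}
For oscillating designs, the variation term in Theorem~\ref{thm:main} is needed as well. Let $T\geq4$ be even, $\theta=T-1/2$ and $\gamma=1/(1+T/2)$. Let $(L,R)$ take each of the values $(0,T),(1,2),(3,4),\dots,(T-1,T)$ with probability $\gamma$, so that $G$ alternates between $\gamma$ and $2\gamma$. On the event $(L,R)=(0,T)$, the alternating sum at the times $0,1,\dots,T-1$ equals $(T/2-1)/\gamma$. Hence
\[
\Sigma\geq(T/2-1)\gamma^{-1/2}\geq(T-1)(1-2^{-1/2})\gamma^{-1/2}=\sqrt n\,\big\|m^{-1/2}\big\|_v .
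\]
The right-hand side has order $T^{3/2}$, whereas $\sqrt n\,\Phi\leq1+T/2$.
\end{example}

\subsection{The square-root law}

Let $\theta=1$. We call a design \emph{steady} if $G$ equals a constant $\gamma$ on $[0,1]$ and $R-L\leq2\gamma$ almost surely. Here $\gamma$ is also the average time under observation, and the expected size of the cohort is the constant $m=n\gamma$. Follow-up of fixed length $\delta\leq1$ is an example: take $S$ uniform on $[-\delta,1]$, $L=S\vee0$ and $R=S+\delta$, so that $\gamma=\delta/(1+\delta)$.

\begin{theorem}[Square-root law]\label{thm:sqrt}
For steady designs, the following holds.
\begin{itemize}
\item[(a)] For all $n$ and $K$, we have $\cR_{n,K}\leq C\sqrt{Kn}/m$.
\item[(b)] For a fixed design and $K\geq36/\gamma^2$, we have $\cR_{n,K}\geq\frac18\sqrt{Kn}/m$ for all sufficiently large $n$.
\item[(c)] Let $K\geq3$ be fixed, and let the design depend on $n$. Then $\cR_{n,K}\to0$ if and only if $m/\sqrt n\to\infty$. The equivalence remains true if $Z$ is restricted to time-inhomogeneous Markov processes.
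\end{itemize}
\end{theorem}

The processes that cause the failure in (c) depend on $n$, but every moment of their number of jumps is bounded uniformly in $n$. They make short visits to a rarely occupied state. Estimated mass is stranded there when a visitor leaves the study, and a later visitor carries it to the wrong destination.

\begin{remark}
By~\eqref{eq:cross}, the cross-section $\hat q$ is consistent uniformly over all processes as soon as $m\to\infty$. The threshold $\sqrt n$ therefore belongs to the Aalen--Johansen estimator and not to the estimation problem. We do not determine the exact order of $\cR_{n,K}$ when $K$ is fixed and $\sqrt n\ll m\ll n$. Nor do we treat individuals who leave the study and later return.
\end{remark}

\appendix

\section{Proof of the time-reversal inequality}\label{app:A}

We begin with a variant of the classical bounds on a likelihood ratio in terms of its Hellinger process.

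\begin{lemma}\label{lem:hell}
Let $\xi_1,\dots,\xi_M\geq0$ be adapted to a filtration $(\mathcal E_k)_{k=0}^M$, with $\E_P[\xi_k\mid\mathcal E_{k-1}]=1$. Let $\chi_k\in\{0,1\}$ be $\mathcal E_{k-1}$-measurable. Put $P'=\xi_1\cdots\xi_M\,P$, $U_k=(\xi_1\cdots\xi_k)^{-1/2}$ and
\[
H=\sum_k\chi_k\E_P\big[(\sqrt{\xi_k}-1)^2\mid\mathcal E_{k-1}\big],\qquad
B=\sum_k(1-\chi_k)\E_P\big[|\xi_k-1|\mid\mathcal E_{k-1}\big].
\]
Then $\E_{P'}[1\wedge\max_k|U_k-1|]\leq12\,\E_{P'}[1\wedge(\sqrt H+B)]$.
\end{lemma}

\begin{proof}
Let $\delta_k=\xi_k^{-1/2}-1$ and $h_k=\E_P[(\sqrt{\xi_k}-1)^2\mid\mathcal E_{k-1}]$. Under $P'$ and given $\mathcal E_{k-1}$, the variable $\delta_k$ has mean $-h_k/2$ and second moment at most $h_k$. Its first absolute moment is at most $\E_P[|\xi_k-1|\mid\mathcal E_{k-1}]$.

Stopping $U$ when it first exceeds $2$ does not change $1\wedge\max_k|U_k-1|$. Up to that time $U_{l-1}\leq2$, and
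\[
U_k-1=\sum_{l\leq k}\chi_lU_{l-1}\Big(\delta_l+\frac{h_l}2\Big)-\sum_{l\leq k}\chi_lU_{l-1}\frac{h_l}2+\sum_{l\leq k}(1-\chi_l)U_{l-1}\delta_l .
\]
Call the first (stopped) sum $S_k$. It is a $P'$-martingale with predictable variation at most $4H$. Stop it just before that variation exceeds $\varepsilon^2$. Doob's inequality then gives
\[
P'\big(\max_k|S_k|>\varepsilon\big)\leq2\,\E_{P'}\big[1\wedge(4H/\varepsilon^2)\big].
\]
Integration over $\varepsilon\in(0,1)$ yields $\E_{P'}[1\wedge\max_k|S_k|]\leq8\,\E_{P'}[1\wedge\sqrt H]$.

The second sum is at most $H$, and $1\wedge H\leq1\wedge\sqrt H$. For the third, stop just before the partial sums of $B$ exceed one. This bounds its contribution by $P'(B>1)+2\,\E_{P'}[1\wedge B]\leq3\,\E_{P'}[1\wedge B]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rev}]
By conditional independence, $u_k$ has the same conditional law given $\cF_k$ as given $\cH_k$. Likewise, $v_k$ has the same conditional law given $\cG_k$ as given $\cH_k$.

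\emph{Step 1: three path measures.} The matrix $F_k(i,j)=u_k(i)A_k(i,j)$ has row sums $u_k$ and column sums $v_{k+1}$. Define the stochastic matrix $A_k'(j,i)=F_k(i,j)/v_{k+1}(j)$, with $j$th row $e_j$ if $v_{k+1}(j)=0$. Let $c_k=\bar u_k\vee\bar v_k$, coordinatewise. On $\Omega\times\cZ^{M+2}$, with coordinates $J_0,\dots,J_{M+1}$, consider
\begin{gather*}
P^{\rightarrow}=\PP(\mathrm d\omega)\,u_0(j_0)\prod_{k=0}^MA_k(j_k,j_{k+1}),\qquad
P^{\leftarrow}=\PP(\mathrm d\omega)\,v_{M+1}(j_{M+1})\prod_{k=0}^MA_k'(j_{k+1},j_k),\\
Q=\PP(\mathrm d\omega)\,\frac{\prod_{k=0}^MF_k(j_k,j_{k+1})}{\prod_{k=1}^Mc_k(j_k)}.
\end{gather*}
The first two are probability measures. In the third, the numerator vanishes almost surely where the denominator does. By construction,
\begin{equation}\label{eq:two}
Q=\prod_{k=1}^M\frac{u_k}{c_k}(J_k)\;P^{\rightarrow}=\prod_{k=1}^M\frac{v_k}{c_k}(J_k)\;P^{\leftarrow}.
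\end{equation}

Put $\xi_k=(u_k/\bar u_k)(J_k)$ and $\xi_k'=(v_k/\bar v_k)(J_k)$, each taken to be one if its denominator vanishes. Under $P^\rightarrow$, the density of $(J_0,\dots,J_k)$ is $\cF_k$-measurable. Hence the conditional law of $u_k$ given $\mathcal E_{k-1}=\cF_k\vee\sigma(J_0,\dots,J_k)$ is its $\PP$-conditional law given $\cH_k$, and $\xi_k$ has conditional mean one. In the same way, $\xi_k'$ has conditional mean one under $P^\leftarrow$, given $\cG_k\vee\sigma(J_k,\dots,J_{M+1})$. Consequently
\[
Q^\rightarrow=\xi_1\cdots\xi_M\,P^\rightarrow\qquad\text{and}\qquad Q^\leftarrow=\xi_1'\cdots\xi_M'\,P^\leftarrow
\]
are probability measures. By~\eqref{eq:two}, $Q\leq Q^\rightarrow$ and $Q\leq Q^\leftarrow$.

\emph{Step 2: mass and marginals of $Q$.} Define $\alpha_1=v_1$ and
\[
\alpha_{k+1}(j)=\sum_i\frac{\alpha_k(i)}{c_k(i)}F_k(i,j).
\]
Then $\alpha_k$ is $\cF_k$-measurable, and it is the density of $(\omega,J_k)$ under the measure $\prod_{1\leq l<k}(u_l/c_l)(J_l)\,P^\rightarrow$.

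We claim that $\E[\alpha_k\mid\cG_{k-1}]\leq v_k$. This is clear for $k=1$. If it holds for some $k\leq M$, then
\begin{equation}\label{eq:alpha}
\E[\alpha_k\mid\cG_k]\leq\bar v_k\leq c_k .
\end{equation}
Since $F_k$ and $c_k$ are $\cG_k$-measurable, it follows that $\E[\alpha_{k+1}\mid\cG_k]\leq v_{k+1}$. This proves the claim, and with it~\eqref{eq:alpha} for all $k\leq M$.

Conditioning first on $\cF_k$ and then on $\cG_k$, we obtain
\[
\E\|\alpha_k\|-\E\|\alpha_{k+1}\|=\E\sum_j\alpha_k(j)\Big(1-\frac{\bar u_k(j)}{c_k(j)}\Big)\leq\E\|(\bar v_k-\bar u_k)_+\|.
\]
The total mass of $Q$ therefore satisfies
\begin{equation}\label{eq:mass}
|Q|=\E\|\alpha_{M+1}\|\geq1-D.
\end{equation}
Next, under $P^\rightarrow$, the product $\prod_{l\geq k}(u_l/c_l)(J_l)$ has conditional mean at most $(\bar u_k/c_k)(J_k)$ given $\mathcal E_{k-1}$. For $\cH_k$-measurable variables $\varphi(j)\geq0$, this and~\eqref{eq:alpha} give
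\begin{equation}\label{eq:marg}
\int\varphi(J_k)\,\mathrm dQ\leq\E\sum_j\alpha_k(j)\frac{\bar u_k(j)}{c_k(j)}\varphi(j)\leq\E\sum_j(\bar u_k\wedge\bar v_k)(j)\,\varphi(j).
\end{equation}

\emph{Step 3: both likelihood ratios are near one under $Q$.} Let $U_k=\prod_{l\leq k}\xi_l^{-1/2}$ and $U_k'=\prod_{l\geq k}(\xi_l')^{-1/2}$, with empty products equal to one. Set
\[
\zeta=1\wedge\max_k|U_k-1|,\qquad\zeta'=1\wedge\max_k|U_k'-1|,\qquad\zeta''=\sum_{k=1}^M\Big(1-\frac{\bar u_k}{\bar v_k}(J_k)\Big)_+ .
\]
Apply Lemma~\ref{lem:hell} to $P^\rightarrow$, with $\chi_k=\ind{(k,J_k)\in\Gamma}$. The $k$th term of $H$ has the form $\varphi(J_k)$, where $\varphi$ is $\cH_k$-measurable and
\[
\bar u_k(j)\varphi(j)=\ind{(k,j)\in\Gamma}\,\E\Big[\Big(\sqrt{u_k(j)}-\sqrt{\bar u_k(j)}\Big)^2\Bigm|\cH_k\Big].
\]
Thus~\eqref{eq:marg} gives $\int H\,\mathrm dQ\leq V$, and similarly $\int B\,\mathrm dQ\leq D$. The measure $Q^\rightarrow-Q$ is non-negative, with mass at most $D$ by~\eqref{eq:mass}. Hence
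\[
\int\zeta\,\mathrm dQ\leq12\int1\wedge(\sqrt H+B)\,\mathrm dQ^\rightarrow\leq12\big(\sqrt V+2D\big).
\]
Applying the lemma to $P^\leftarrow$ in reversed time, with $\Gamma'$ in place of $\Gamma$, gives the same bound for $\zeta'$. Here we use that the right-hand side of~\eqref{eq:marg} involves the minimum of $\bar u_k$ and $\bar v_k$. Finally, \eqref{eq:marg} gives $\int\zeta''\,\mathrm dQ\leq D$.

\emph{Step 4: conclusion.} Let $\Pi_k=\prod_{l=1}^k(u_l/v_l)(J_l)$, where a factor with zero denominator is zero, and let $\Pi_0=1$. Fix $\omega$, and let $P^\rightarrow_\omega$ be the corresponding finite measure on paths. Under it, $J_k$ has the marginal $u_0A_0\cdots A_{k-1}$. Induction on $k$ shows that $\int\Pi_k\ind{J_k=j}\,\mathrm dP^\rightarrow_\omega\leq u_k(j)$. Therefore
\[
\big\|(u_0A_0\cdots A_{k-1}-u_k)_+\big\|\leq\int(1-\Pi_k)_+\,\mathrm dP_\omega^\rightarrow .
\]
Since $P^\rightarrow\geq U_M^2Q^\rightarrow\geq U_M^2Q$, the expectation in the proposition is at most
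\[
1-\int\min_{0\leq k\leq M}\Pi_k\,\mathrm dP^\rightarrow\leq1-\int U_M^2\min_{0\leq k\leq M}\Pi_k\,\mathrm dQ .
\]
Almost everywhere under $Q$,
\[
\Pi_k=U_k^{-2}\,\big(U_1'/U_{k+1}'\big)^2\prod_{l\leq k}\frac{\bar u_l}{\bar v_l}(J_l).
\]
It follows that
\[
U_M^2\min_k\Pi_k\geq(1-\zeta)^4(1-\zeta')^4(1-\zeta'')_+\geq1-4\zeta-4\zeta'-\zeta''.
\]
By~\eqref{eq:mass} and Step~3, the expectation is at most $2D+96(\sqrt V+2D)$.
\end{proof}

\section{Proofs of the upper bounds}\label{app:B}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:cross} and the inequalities $\Phi\geq m_*^{-1/2}$ and $\Psi\geq1$, it suffices to bound the first term.

\emph{Step 1: discretization.} Let $M$ be a power of two. For $0\leq k\leq M$, put $s_k=k\theta/M$ and $m_k=m(s_k)$. Call an individual \emph{active} if $W>0$ and $L\leq s_k<R$ for some $k$. These indices then form an interval $\{a,\dots,b\}$. Events involving $a$ or $b$ are understood to require that the individual is active.

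Put $u_k=\hat q(s_k)$, so that $\E\|u_k\|=1$. For $k<M$, let $A_k$ be the Aalen--Johansen matrix over $(s_k,s_{k+1}]$ computed from the weighted, complete paths of the individuals with $a^\ell\leq k\leq b^\ell$. Let $A_M=\mathrm{Id}$. Define $S_k$, $I_k$ and $O_k$ as the sums of $W^\ell e_{Z^\ell_{s_k}}$ over the individuals with $a^\ell<k\leq b^\ell$, with $a^\ell=k$, and with $b^\ell=k-1$, respectively. By~\eqref{eq:balance}, and since $g$ is supported on the absorbing states,
\[
u_k=\frac{S_k+I_k+g(s_k)}{m_k},\qquad v_k=u_{k-1}A_{k-1}=\frac{S_k+O_k+g(s_{k-1})}{m_{k-1}},\qquad1\leq k\leq M.
\]

At index $k$, each individual has one of four statuses: inactive, waiting ($a\geq k$), staying ($a<k\leq b$) or gone ($b<k$). Let $\cH_k$ be generated by all statuses and by the complete data of those staying. Obtain $\cF_k$ by adding the complete data of those gone, and obtain $\cG_k$ by adding instead the complete data of those waiting. Then $\cF_k$ increases and $\cG_k$ decreases. They are conditionally independent given $\cH_k$, because the individuals are independent. Moreover, $(u_k,A_k)$ is measurable with respect to $\cF_{k+1}\cap\cG_k$. Proposition~\ref{prop:rev} thus applies.

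\emph{Step 2: three sums.} For $1\leq k\leq M$, let
\[
i_k=\bar n\,\E[W\ind{a=k}],\qquad o_k=\bar n\,\E[W\ind{b=k-1}],\qquad n_k=\E\,\#\{\ell:a^\ell=k\}.
\]
Over the set $\{k:m_k\leq y\}$, both $i_k$ and $n_k$ sum to at most $\nu(y)$. We use the representation
\begin{equation}\label{eq:layer}
\frac1{m_k}=\int_{m_*}^\infty\ind{m_k\leq y}\,y^{-2}\,\mathrm dy
\end{equation}
to obtain
\begin{equation}\label{eq:sums}
\sum_k\frac{i_k}{m_k}\leq\Psi,\qquad\sum_k\frac{i_k}{m_k^2}\leq\Phi^2,\qquad\sum_k\frac{n_k}{m_k}\Big(\sum_{l\geq k}n_l\Big)^{-1/2}\leq2\Phi .
\end{equation}
The second bound follows from Minkowski's inequality. The third uses that, for any set $\mathcal K$ of indices,
\[
\sum_{k\in\mathcal K}n_k\Big(\sum_{l\in\mathcal K,\,l\geq k}n_l\Big)^{-1/2}\leq2\Big(\sum_{k\in\mathcal K}n_k\Big)^{1/2}.
\]
The same bounds hold for exits, with $o_k$, $m_{k-1}$, the events $\{b^\ell=k-1\}$ and inner sums over $l\leq k$.

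\emph{Step 3: the differences $\bar u_k-\bar v_k$.} Let $f_k=\bar nW\ind{a\leq k\leq b}/m_k$, which has mean one. By Assumption~\ref{ass:ind} and the definition of $g$,
\[
\E u_k=\E[f_k\,p(s_k|X)],\qquad\E v_k=\E[f_{k-1}\,p(s_k|X)].
\]
Both vectors are within $\eta$ of $p(s_k|x)$. Since $m_k-i_k=m_{k-1}-o_k$, we also have
\[
\|\E u_k-\E v_k\|\leq\eta\,\E|f_k-f_{k-1}|=2\eta\max\Big(\frac{i_k}{m_k},\frac{o_k}{m_{k-1}}\Big).
\]
These terms sum to at most $4\eta\Psi$. The centered part of $\bar u_k-\bar v_k$ is
\[
(S_k-\E S_k)\Big(\frac1{m_k}-\frac1{m_{k-1}}\Big)+\frac{\E[I_k\mid\cH_k]-\E I_k}{m_k}-\frac{\E[O_k\mid\cH_k]-\E O_k}{m_{k-1}}.
\]
We have $\E\|S_k-\E S_k\|\leq\sqrt{K(m_k\wedge m_{k-1})}$. The expected norm of the first term is therefore at most $2\sqrt K\,|m_k^{-1/2}-m_{k-1}^{-1/2}|$.

For the second term, $\E[I_k\mid\cH_k]$ equals $\E I_k$ times the ratio of the number waiting to its mean. That number is binomial with mean $\sum_{l\geq k}n_l$, and $\|\E I_k\|\leq n_k$. By~\eqref{eq:sums}, the expected norms sum to at most $2\Phi$. The third term is treated in the same way, using the number gone. Altogether,
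\begin{equation}\label{eq:drift}
\sum_k\E\|\bar u_k-\bar v_k\|\leq4\eta\Psi+2\sqrt K\,\big\|m^{-1/2}\big\|_v+4\Phi .
\end{equation}

\emph{Step 4: the fluctuations.} Fix $(k,j)$ with $\E u_k(j)>0$; other pairs contribute nothing. Write $T=m_ku_k(j)$ and $\bar T=\E[T\mid\cH_k]$. Let $T^{-\ell}$ be $T$ without the contribution of individual $\ell$, and let $I^\ell\in[0,1]$ be the contribution of that individual to $I_k(j)$. First,
\[
\E\big[(\sqrt T-\sqrt{\bar T})^2\mid\cH_k\big]=2\sqrt{\bar T}\big(\sqrt{\bar T}-\E[\sqrt T\mid\cH_k]\big)\leq2\operatorname{Var}(\sqrt T\mid\cH_k).
\]
The Efron--Stein inequality states that $\operatorname{Var}f\leq\sum_\ell\E(f-f_\ell)^2$ for a function $f$ of independent variables, whenever $f_\ell$ does not depend on the $\ell$th variable \citep[Theorem~3.1]{BLM13}. Given $\cH_k$, the $I^\ell$ are independent. Taking $f=\sqrt T$ and $f_\ell=\sqrt{T-I^\ell}$, we find
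\[
\E\big(\sqrt T-\sqrt{\bar T}\big)^2\leq2\sum_\ell\E\frac{(I^\ell)^2}{T}\leq2\sum_\ell\E[I^\ell]\;\E\frac1{1+T^{-\ell}} .
\]
The last step uses that $T=T^{-\ell}+I^\ell$ when $I^\ell>0$, and that $T^{-\ell}$ is independent of $I^\ell$.

Now $T^{-\ell}$ is a non-negative constant plus a sum of independent $[0,1]$-valued variables. So $\E z^{T^{-\ell}}\leq\exp(-(1-z)\E T^{-\ell})$ for $z\in(0,1)$. Integrating over $z$ and using $\E T^{-\ell}\geq\E T-1$ gives $\E(1+T^{-\ell})^{-1}\leq1/(1\vee\E T^{-\ell})\leq2/\E T$. Hence
\begin{equation}\label{eq:hell}
\E\Big(\sqrt{u_k(j)}-\sqrt{\bar u_k(j)}\Big)^2\leq\frac{4\,\E I_k(j)}{m_k^2\,\E u_k(j)} .
\end{equation}

Choose $\Gamma=\{(k,j):\E I_k(j)\leq2i_k\E u_k(j)\}$. By~\eqref{eq:hell} and~\eqref{eq:sums}, the pairs in $\Gamma$ contribute at most $8K\Phi^2$ to $V$. For a pair outside $\Gamma$,
\[
\E|u_k(j)-\bar u_k(j)|\leq\frac{2\,\E I_k(j)}{m_k}\leq\frac{4\big(\E I_k(j)-i_k\E u_k(j)\big)}{m_k}.
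\]
Coordinatewise, $\E I_k\leq\bar n\,\E[W\ind{a=k}p(s_k|X)]$, and the latter vector is within $2\eta i_k$ of $i_k\E u_k$. The pairs outside $\Gamma$ thus contribute at most $8\eta\Psi$ to $D$. The same argument applies to $v_k$, with $\Gamma'=\{(k,j):\E O_k(j)\leq2o_k\E v_k(j)\}$. Together with~\eqref{eq:drift}, this gives
\begin{equation}\label{eq:VD}
V\leq16K\Phi^2,\qquad D\leq20\eta\Psi+2\sqrt K\,\big\|m^{-1/2}\big\|_v+4\Phi .
\end{equation}

\emph{Step 5: total mass.} We have $\|u_k\|-1=(\|\mathbb I(s_k)\|-\E\|\mathbb I(s_k)\|)/m_k$. Let $E_y^\ell$ be the event in the definition of $\nu(y)$, for individual $\ell$. If $m_k\leq y$, then
\[
\|\mathbb I(s_k)\|=\sum_\ell W^\ell\mathbf 1_{E_y^\ell}\ind{L^\ell\leq s_k}-\sum_\ell W^\ell\mathbf 1_{E_y^\ell}\ind{R^\ell\leq s_k}.
\]
Center each sum, symmetrize it, order its terms by $L^\ell$ or $R^\ell$, and apply Doob's $L^2$-inequality. The expected maximum over $k$ of its absolute value is then seen to be at most $4\sqrt{\nu(y)}$. By~\eqref{eq:layer},
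\begin{equation}\label{eq:total}
\E\max_k\big|\|u_k\|-1\big|\leq8\Phi .
\end{equation}

\emph{Step 6: conclusion.} Let $\pi_k=u_0A_0\cdots A_{k-1}$. Then
\[
\|\pi_k-u_k\|=2\|(\pi_k-u_k)_+\|+\|u_k\|-\|u_0\|.
\]
Since $g(0)=0$, we also have $\|\hat p(0|x)-u_0\|=|\|u_0\|-1|$, and stochastic matrices do not increase the norm. Proposition~\ref{prop:rev}, \eqref{eq:VD} and~\eqref{eq:total} therefore bound
\[
\E\max_k\big\|\hat p(0|x)A_0\cdots A_{k-1}-\hat q(s_k)\big\|
\]
by the right-hand side of the theorem, uniformly in $M$.

Finally, the $n$ paths have finitely many jumps in $(0,\theta]$. For each jump time $s\in(s_k,s_{k+1}]$, the conditions $L^\ell\leq s_k<R^\ell$ and $L^\ell<s\leq R^\ell$ are equivalent once $M$ is large. So, for each outcome and all large $M$, we have $\hat p(0|x)A_0\cdots A_{k-1}=\hat p(s_k|x)$ for every $k$. Right-continuity and Fatou's lemma finish the proof.
\end{proof}

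\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
Both $m_*$ and $\nu(\infty)$ are of order $\bar na_n^d$, with constants depending only on $c$ and $d$. On $[0,\theta]$, the function $m$ is a difference of two non-decreasing functions with values in $[0,\nu(\infty)]$. Hence $\|m^{-1/2}\|_v\leq\nu(\infty)m_*^{-3/2}$. Since $\eta\leq a_n^\beta/c$ and $\bar n\geq n$, the claim follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Proofs of sharpness}\label{app:C}

The processes below make finitely many prescribed sequences of moves. We say that a sequence is made \emph{at time $t$} if its moves occur at distinct fixed times in $(t,t+\varepsilon_n]$. Here $\varepsilon_n$ is chosen so small that these intervals are disjoint, lie in $(0,\theta]$, and with probability at least $1-1/n$ contain no $L^\ell$ or $R^\ell$. We work on that event. The moves at time $t$ are then observed exactly for the individuals with $L^\ell\leq t<R^\ell$.

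\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r=\lfloor K/4\rfloor$. We use $r$ pairs of \emph{home} states and $2r$ auxiliary states $a_1,\dots,a_r,b_1,\dots,b_r$. An individual starts in a uniformly chosen home state and carries an independent label, uniform on $\{1,\dots,r\}$. An \emph{exchange} treats the pairs $(h,h')$ one after another, as follows.
\begin{enumerate}
\item Individuals with label $i$ move from $h$ to $a_i$, and from $h'$ to $b_i$.
\item For each $(i,l)\in\{1,\dots,r\}^2$, in lexicographic order, the occupants of $b_l$ move to $a_i$, and then the same individuals move back to $b_l$.
\item Everybody returns home.
\end{enumerate}
Fix $0=t_0<\dots<t_T<\theta$, and let $Z$ make an exchange at each of $t_1,\dots,t_T$.

Let $P_k$ be the Aalen--Johansen matrix over the $k$th exchange, restricted to the home states. With probability tending to one, every combination of home and label is observed, and then $P_k$ is stochastic. It is built from finitely many empirical proportions, so it converges in probability to a matrix $P$. This is the transition matrix of a chain that picks its label uniformly and, after each meeting in step~2, follows either group with probability $1/2$.

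After meeting $(i,l)$, the chain proceeds to meeting $(i,l+1)$ if it follows $a_i$, and to $(i+1,l)$ if it follows $b_l$. Starting from $h$ with label $i$, it therefore ends in $h$ exactly when $\beta\leq r-i$. Here $\beta$ is the number of tails before the $r$th head of a fair coin, with mean $r$ and variance $2r$. Thus
\[
P(h,h)=\frac{\E(r-\beta)_+}{r}=\frac{\E|\beta-r|}{2r}\leq\frac1{\sqrt{2r}} .
\]

Let $q_k$ be the empirical distribution of homes among the individuals observed at $t_k$. By~\eqref{eq:balance}, $q_kP_k=q_k$. In the limit, $P$ preserves the uniform distribution, so each of its $2\times2$ blocks is doubly stochastic. Hence $P$ multiplies the difference between coordinates $h$ and $h'$ by
\[
\rho=2P(h,h)-1\in\big[-1,\,-1+\sqrt{2/r}\,\big].
\]

Let $\hat p_k$ be the estimator after the $k$th exchange, with $\hat p_0=q_0$. Then $\hat p_k-q_k=(\hat p_{k-1}-q_k)P_k$, and by induction $\hat p_{k-1}-q_k=O_{\PP}(n^{-1/2})$. Write $z_k$ and $d_k$ for the differences between coordinates $h$ and $h'$ of $\hat p_k$ and $q_k$. With $\epsilon^\ell=\ind{Z_0^\ell=h}-\ind{Z_0^\ell=h'}$, we get
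\[
z_k=\rho z_{k-1}+(1-\rho)d_k+o_{\PP}(n^{-1/2}),\qquad d_k=\frac1n\sum_\ell\epsilon^\ell Y^\ell_{t_k}+o_{\PP}(n^{-1/2}).
\]
The variable $\epsilon^\ell$ has mean zero and variance $1/r$, and it is independent of $Y^\ell$. So $\sqrt n\,z_T$ is asymptotically centered normal with variance $\sigma_\rho^2/r$, where
\[
\sigma_\rho^2=\E\Big(\rho^TY_{t_0}+(1-\rho)\sum_{k=1}^T\rho^{T-k}Y_{t_k}\Big)^2 .
\]
The error $\|\hat p(\theta)-p(\theta)\|$ is at least the sum of $|z_T|$ over the $r$ pairs. By Fatou's lemma,
\begin{equation}\label{eq:low}
\liminf_{n\to\infty}\sqrt n\,\cR_{n,K}\geq\sqrt{2r/\pi}\;\sigma_\rho .
\end{equation}
As $K\to\infty$, we have $r/K\to1/4$ and $\rho\to-1$. It remains to take the supremum over the times $t_k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uni}]
The upper bound is Theorem~\ref{thm:main}. For the lower bound, fix $0=t_0<\dots<t_T<\theta$ and signs $\epsilon_1,\dots,\epsilon_T$, and put $\epsilon_{T+1}=1$. Then
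\[
Y_{t_T}-\sum_{k=1}^T\epsilon_k(Y_{t_k}-Y_{t_{k-1}})=\epsilon_1Y_{t_0}+\sum_{k=1}^T(\epsilon_{k+1}-\epsilon_k)Y_{t_k}.
\]
Up to sign, the right-hand side is one of the alternating sums that define $\Sigma$. Averaging over all signs and using $\E Y_0^2\leq\Sigma^2$ gives
\[
2\Sigma^2\geq\E\Big[Y_{t_0}^2+\sum_{k=1}^T(Y_{t_k}-Y_{t_{k-1}})^2+Y_{t_T}^2\Big]\geq\E\max_kY_{t_k}^2 .
\]
The last step holds because, by unimodality, the maximum is attained at the first or the last non-zero term.

The process $Y$ is right-continuous, and it is almost surely continuous at $\theta$. Refining the grid therefore yields
\[
2\Sigma^2\geq\E\sup_{t\leq\theta}Y_t^2=2n\int_{m_*}^\infty\nu(y)y^{-3}\,\mathrm dy .
\]
Split the integral defining $\Phi$ at $\sup m$, beyond which $\nu$ is constant. The Cauchy--Schwarz inequality then gives
\[
\Phi^2\leq\Big(2+\log\frac{\sup G}{\inf G}\Big)\int_{m_*}^\infty\nu(y)y^{-3}\,\mathrm dy .
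\]
The claim follows from Theorem~\ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Part (a) follows from Theorem~\ref{thm:main}, since $m$ is constant and $\Phi\leq\sqrt n/m$. For the other parts, put $t_k=2\gamma k$. As $R-L\leq2\gamma$, no individual is observed at two of these times.

For (b), use~\eqref{eq:low} with $T=\lceil1/(2\gamma)\rceil-1$. The condition on $K$ gives $r\geq8\vee8T^2$ and $r\geq11K/48$. Hence $\rho\leq0$ and $|\rho|^T\geq1/2$. The variables $Y_{t_k}$ have disjoint supports and second moment $1/\gamma$, so
\[
\sigma_\rho^2\geq\frac{T+1}{4\gamma}\geq\frac1{8\gamma^2}.
\]
The right-hand side of~\eqref{eq:low} is thus at least $\sqrt{11K/(192\pi)}/\gamma$, which exceeds $\sqrt K/(8\gamma)$.

For (c), sufficiency follows from (a). For necessity, pass to a subsequence along which $m^2/n=m\gamma\leq c_0$ for some constant $c_0$. If $m$ is bounded along a further subsequence, then nobody is observed at time zero with probability bounded away from zero. A suitable constant process then has non-vanishing risk. We may therefore assume that $m\to\infty$.

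Let $c_1=1\wedge(8c_0)^{-1}$ and $T=\lfloor c_1m\rfloor$, so that $t_{4T}\leq1$. The process has states $\{1,2,3\}$, and $Z_0$ is uniform on $\{1,2\}$. In a \emph{flush}, each occupant of state $2$ moves to state $3$ with probability $1/m$, after which all occupants of state $3$ move to state $2$. Cycle $i\in\{0,\dots,T-1\}$ has four stages:
\begin{enumerate}
\item At time $t_{4i}$ there is a flush.
\item At time $t_{4i+1}$, each occupant of state $1$ moves to state $3$ with probability $1/m$.
\item At time $t_{4i+2}$, all occupants of state $3$ move to state $1$.
\item At time $t_{4i+3}$ there is a flush.
\end{enumerate}
All choices are independent, so $Z$ is Markov. Everybody ends where they started, so $p_2(1)=1/2$. The number of jumps is stochastically at most twice a binomial variable with parameters $2T$ and $1/m$, whose moments are bounded.

Call a cycle \emph{successful} if moves are observed in stages 1, 2 and 4, no move is observed in stage 3, and at most $m$ individuals are at risk in state $1$ in stage 2. The numbers of individuals observed to move in the four stages count disjoint categories of a multinomial sample, and each has mean $1/2$. They converge jointly to independent Poisson variables. The number at risk in state $1$ is binomial with mean $m/2$. The probability of success is thus the same for all cycles, and it tends to
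\[
c_2=e^{-1/2}\big(1-e^{-1/2}\big)^3>0 .
\]

Stages 2 and 3 leave $\hat p_2$ unchanged. A flush with no observed move has no effect, while any other flush transfers the whole of $\hat p_3$ to $\hat p_2$. Hence $1-\hat p_2$ never increases over a cycle. In a successful cycle, stage 1 leaves $\hat p_1=1-\hat p_2$. Stage 2 moves a fraction of at least $1/m$ of this mass to state $3$. It stays there in stage 3, and stage 4 carries it to state $2$. With $S$ the number of successful cycles, we obtain
\[
1-\hat p_2(1)\leq\big(1-\hat p_2(0)\big)e^{-S/m}.
\]
By convexity, $\E e^{-S/m}\leq1-(1-e^{-T/m})\E S/T$. Since $\hat p_2(0)\to1/2$ in probability, along the subsequence
\[
\liminf\ \big(\E\hat p_2(1)-p_2(1)\big)\geq\tfrac12c_2\big(1-e^{-c_1}\big)>0 .
\]
The risk therefore does not tend to zero, even among Markov processes on three states.
\end{proof}

\end{document}
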